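# Dilations of auto-conjugate representations: the optimal dimension is 2n + 1

Claude

*Autonomous unpublished manuscript*

## Abstract

For maximal monotone operators on $\mathbb R^N$ with linear graphs, the partial inf-convolution of two Fitzpatrick functions is the Fitzpatrick function of the sum. We determine what it can be when one operator is the normal cone of a subspace and the other is any maximal monotone operator satisfying the usual relative interior condition. The functions obtained on an $n$-dimensional subspace are exactly the lower semicontinuous BC-functions, and $N=2n+1$ suffices. Every auto-conjugate function is obtained from an operator that has only one convex representation.

We then prove that the dimension $2n+1$ is optimal for every $n\ge1$. It is needed for an explicit auto-conjugate representation of the identity, for a strongly convex one with Lipschitz gradient, and for a set of auto-conjugate functions that is open and dense with respect to epi-convergence.

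# Chapter 1. Introduction

This paper treats two questions: which functions a partial inf-convolution of Fitzpatrick functions can produce, and how many dimensions it needs to produce them.

Our starting point is a pair of sum formulas in Yao's thesis [22, Corollary 7.4.7 and Proposition 5.5.2]:

$$F_{A+B}=F_A\Box_2F_B,\tag{1.1}$$

$$P(F_{A+B},F_{A+B}^{*\intercal})=P(F_A,F_A^{*\intercal})\,\Box_2\,P(F_B,F_B^{*\intercal}).\tag{1.2}$$

Here $F_A$ is the Fitzpatrick function, $P$ is the proximal average, and $\Box_2$ is inf-convolution in the dual variable. Formula (1.1) holds for maximal monotone operators on $\mathbb R^N$ with linear graphs, extending a result of Bauschke, Borwein and Wang [3]. Formula (1.2) holds for monotone matrices. The key case in Yao's proof of (1.1) is $B=N_S$, the normal cone of a subspace $S$.

Later work enlarged the space. Bauschke, Wang and Yao [7] obtained (1.2) for continuous linear monotone operators on reflexive spaces. Borwein, Burachik and Yao [8] obtained (1.1) for maximal monotone linear relations on Banach spaces when $\operatorname{dom}A-\operatorname{dom}B$ is closed.

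For nonlinear operators, Bauschke, McLaren and Sendov [5] showed in 2006 that (1.1) can fail. Under a constraint qualification, $F_A\Box_2F_B$ is still a BC-function, meaning that it lies between the duality pairing and its own transposed conjugate. This is due to Simons and Zălinescu [20] and Penot and Zălinescu [16]; see also [19]. We show that for $B=N_S$, in codimension $\dim S+1$, this is the only restriction on the function induced on $S$.

One could try to rescue the sum formulas by choosing other representations. There is no choice to make when an operator has only one representation. Bartz, Bauschke, Borwein, Reich and Wang [2] showed that normal cones and subdifferentials of sublinear functions are of this kind. In 2025, Armeniakos and Daniilidis [1] classified the subdifferentials on $\mathbb R^N$ with this property, and these form a very narrow class. In contrast, we find that every auto-conjugate function on $\mathbb R^n\times\mathbb R^n$ is induced by an operator on $\mathbb R^{2n+1}$ with only one representation. Our principal result is the matching lower bound on the dimension. To our knowledge both statements are new.

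The material is arranged in the following way.

Chapter 2 defines dilations and collects known facts.

Chapter 3 gives the first main result: *a function on $\mathbb R^n\times\mathbb R^n$ has a dilation if and only if it is a lower semicontinuous BC-function, and then codimension $n+1$ suffices.*

Chapter 4 gives the second main result: *codimension $n+1$ is necessary for an open dense set of auto-conjugate functions, which includes representations of the identity.*

Chapter 5 applies the construction to (1.1) and (1.2), and Chapter 6 lists some questions.

Throughout, $n\ge1$ and $Z_n=\mathbb R^n\times\mathbb R^n$. For $z=(x,x^*)$ and $w=(y,y^*)$ we set

$$c(z)=\langle x,x^*\rangle,\qquad [z,w]=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad \pi_1z=x.$$

Thus $c(z\pm w)=c(z)+c(w)\pm[z,w]$. The relative interior is denoted by $\operatorname{ri}$.

# Chapter 2. Auxiliary results

## 2.1 Definitions

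For $f\colon Z_n\to\,]-\infty,+\infty]$ put $f^{*\intercal}(z)=\sup_w\{[z,w]-f(w)\}$. For proper $f$, the Fenchel–Young inequality reads

$$f(z)+f^{*\intercal}(w)\ge[z,w].\tag{2.1}$$

Let $G(f)$ be the operator with graph $\{z\mid f(z)=c(z)\}$.

**Definition 2.1.1** Let $f$ be proper, lower semicontinuous and convex. It is a *representation* for $A$ if $f\ge c$ and $G(f)=A$. It is a *BC-function* if $c\le f\le f^{*\intercal}$. It is *auto-conjugate* if $f=f^{*\intercal}$.

The term BC-function is due to Simons [19]; we include lower semicontinuity in it. By (2.1), auto-conjugate functions are BC-functions.

**Definition 2.1.2** The *Fitzpatrick function* and the *partial inf-convolution* are

$$F_A(z)=\sup_{a\in\operatorname{gra}A}\{[z,a]-c(a)\},\qquad (f\Box_2g)(x,x^*)=\inf_{y^*}\{f(x,x^*-y^*)+g(x,y^*)\}.$$

**Definition 2.1.3 (Compression)** Let $m\ge0$ and $S=\mathbb R^n\times\{0\}\subset\mathbb R^n\times\mathbb R^m$. For a function $g$ on $Z_{n+m}$ and an operator $A$ on $\mathbb R^{n+m}$, put

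$$g_S(x,x^*)=\inf_{u\in\mathbb R^m}g\big((x,0),(x^*,u)\big),\qquad A_Sx=\{x^*\mid (x^*,u)\in A(x,0)\text{ for some }u\}.$$

Since $F_{N_S}=F_{N_S}^{*\intercal}=\iota_{S\times S^\perp}$, we have

$$(g\Box_2F_{N_S})\big((x,y),(x^*,y^*)\big)=g_S(x,x^*)+\iota_{\{0\}}(y),\qquad A+N_S=A_S\times N_{\{0\}}.\tag{2.2}$$

**Definition 2.1.4 (Dilation)** A maximal monotone operator $A$ on $\mathbb R^{n+m}$ is a *dilation of $f$ of codimension $m$* if $(F_A)_S=f$ and

$$S\cap\operatorname{ri}\overline{\operatorname{dom}A}\ne\varnothing.\tag{2.3}$$

Condition (2.3) is the standard constraint qualification for $A+N_S$.

## 2.2 Properties of representations

**Fact 2.2.1 (Fitzpatrick, Burachik–Svaiter)** *Let $A$ be monotone with nonempty graph. Then $F_A^{*\intercal}$ is the closed convex hull of $c+\iota_{\operatorname{gra}A}$. Moreover $F_A\le F_A^{*\intercal}$, and both equal $c$ on $\operatorname{gra}A$. If $A$ is maximal monotone, its representations are exactly the lower semicontinuous convex functions $g$ with $F_A\le g\le F_A^{*\intercal}$.*

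*Proof.* See [11] and [9]. ■

In particular, if $g$ represents a maximal monotone operator, then so does $g^{*\intercal}$.

**Fact 2.2.2 (Burachik–Svaiter)** *If $f$ is a BC-function on $Z_n$, then $G(f)$ is maximal monotone.*

*Proof.* See [10] or [20, Theorem 1.4]. ■

**Fact 2.2.3** *If $g$ represents a maximal monotone operator $A$ on $\mathbb R^n$, then $\overline{\pi_1\operatorname{dom}g}=\overline{\operatorname{dom}A}$.*

*Proof.* We recall the standard argument. Clearly $\operatorname{dom}A\subset\pi_1\operatorname{dom}g\subset\pi_1\operatorname{dom}F_A$. Suppose $\gamma=(F_A-c)(x,x^*)$ is finite. For $\lambda>0$ put $x_\lambda=(\operatorname{Id}+\lambda A)^{-1}x$. Testing $F_A$ with $(x_\lambda,(x-x_\lambda)/\lambda)$ gives $\|x-x_\lambda\|^2\le\lambda(\gamma+\|x^*\|\|x-x_\lambda\|)$. Hence $x_\lambda\to x$ as $\lambda\downarrow0$. ■

**Fact 2.2.4 (Martínez-Legaz–Svaiter)** *If $\varphi\ge c$ is convex on $Z_n$, then $F_A\le\varphi$ for some maximal monotone $A$.*

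*Proof.* By Zorn's lemma, $\varphi$ majorizes a minimal element of the set of convex functions bounded below by $c$. By the main theorem of [15], in a reflexive space each such element is the Fitzpatrick function of a maximal monotone operator. ■

**Fact 2.2.5 (Bauschke–Wang)** *Let $h$ be proper, lower semicontinuous and convex on $Z_n$. Then the proximal average $P(h,h^{*\intercal})$ is auto-conjugate and is at most $\frac12h+\frac12h^{*\intercal}$.*

*Proof.* See [6] and [4]. ■

**Fact 2.2.6 (Goebel)** *Let $f$ be proper, lower semicontinuous and convex on a Euclidean space. For $0<\lambda<1$ put*

$$s_\lambda f(z)=(1-\lambda^2)\inf_w\Big\{f(w)+\tfrac1{2\lambda}\|z-w\|^2\Big\}+\tfrac\lambda2\|z\|^2.$$

*Then $s_\lambda f$ is strongly convex with Lipschitz gradient, and $(s_\lambda f)^*=s_\lambda(f^*)$. Moreover $s_\lambda f\to f$ pointwise as $\lambda\downarrow0$.*

*Proof.* See [13] for the conjugacy formula. The rest follows from standard properties of the Moreau envelope. ■

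The next lemma is a special case of the partial inf-convolution theorem of [16, 20].

**Lemma 2.2.7** *Let $A$ be maximal monotone on $\mathbb R^{n+m}$ and satisfy (2.3), and let $g$ represent $A$. Then the infimum defining $g_S$ is attained, $g_S$ represents $A_S$, and $(g_S)^{*\intercal}=(g^{*\intercal})_S$.*

*Proof.* By Fact 2.2.3, $\pi_1(\operatorname{ri}\operatorname{dom}g)=\operatorname{ri}\overline{\operatorname{dom}A}$. So the subspace $Y=S\times\mathbb R^{n+m}$ meets $\operatorname{ri}\operatorname{dom}g$. By [17, Theorem 16.4],

$$(g_S)^{*\intercal}(x,x^*)=(g+\iota_Y)^{*\intercal}\big((x,0),(x^*,0)\big)=\min_ug^{*\intercal}\big((x,0),(x^*,u)\big).$$

The same formula for the representation $g^{*\intercal}$ shows that $g_S$ is a conjugate function and that its infimum is attained. It is proper because $Y$ meets $\operatorname{dom}g$. Finally $c((x,0),(x^*,u))=c(x,x^*)$, so $g_S\ge c$ and $G(g_S)=A_S$. ■

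**Corollary 2.2.8** *Let $A$ be a dilation of $f$. Then $f$ is a BC-function and $G(f)=A_S$. If $f$ is auto-conjugate, then $g_S=f$ for every representation $g$ of $A$.*

*Proof.* We have $c\le f=(F_A)_S\le g_S\le(F_A^{*\intercal})_S=f^{*\intercal}$. ■

# Chapter 3. Dilations of BC-functions

## 3.1 Constructing a monotone set

Fix a BC-function $f$ on $Z_n$ and take $m=n+1$. We write the point $((x,y,t),(x^*,y^*,t^*))\in Z_{2n+1}$ as

$$\zeta=(z,w,t,t^*),\qquad z=(x,x^*),\quad w=(y,-y^*).$$

Then $c(\zeta)=c(z)-c(w)+tt^*$. Define an operator $T$ on $\mathbb R^{2n+1}$ by

$$\operatorname{gra}T=\big\{(a,\varepsilon a,\varepsilon,\varepsilon r)\ \big|\ (a,r)\in\operatorname{epi}f^{*\intercal},\ \varepsilon=\pm1\big\}.$$

The use of two copies with exchanged roles is analogous to the symmetrization of a matrix game [12].

**Proposition 3.1.1** *The operator $T$ is monotone. We have $F_T(\zeta)=+\infty$ if $|t|>1$, and for $|t|<1$,*

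$$F_T(\zeta)=\max_{\varepsilon=\pm1}\big\{(1+\varepsilon t)f(a_\varepsilon)-\varepsilon t^*\big\},\qquad a_\varepsilon=\frac{z+\varepsilon w}{1+\varepsilon t}.\tag{3.1}$$

*Moreover $F_T(z,0,0,0)=f(z)$ and $(F_T)_S=f$.*

*Proof.* Take two points of $\operatorname{gra}T$, given by $(a,r)$ and $(a',r')$. If their signs agree, $c$ vanishes at their difference. Otherwise its value there is

$$c(a-a')-c(a+a')+2(r+r')=2(r+r'-[a,a']).$$

This is nonnegative by (2.1), since $r\ge f^{*\intercal}(a)\ge f(a)$ and $r'\ge f^{*\intercal}(a')$.

Since $c(a,\varepsilon a,\varepsilon,\varepsilon r)=r$, the points with sign $-\varepsilon$ contribute to $F_T(\zeta)$ the value

$$\sup_{(a,r)\in\operatorname{epi}f^{*\intercal}}\big\{[z+\varepsilon w,a]-(1+\varepsilon t)r\big\}-\varepsilon t^*.$$

This gives both formulas for $F_T$. For $t=0$ we get $F_T(\zeta)\ge\frac12f(z+w)+\frac12f(z-w)\ge f(z)$, with equality when $w=0$ and $t^*=0$. ■

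We will use the following identity twice. For $|t|<1$ and $\rho\in\mathbb R$, put $r_\varepsilon=(\rho+\varepsilon t^*)/(1+\varepsilon t)$. Then

$$(\zeta,\rho)=\sum_{\varepsilon=\pm1}\frac{1+\varepsilon t}{2}\,\big((a_\varepsilon,\varepsilon a_\varepsilon,\varepsilon,\varepsilon r_\varepsilon),\,r_\varepsilon\big).\tag{3.2}$$

**Proposition 3.1.2** *Every maximal monotone extension $A$ of $T$ satisfies (2.3).*

*Proof.* By Facts 2.2.1–2.2.3, the sets $\pi_1\operatorname{dom}f$ and $\pi_1\operatorname{dom}f^{*\intercal}$ have the same closure $D$. Put

$$D_\pm=\{(x,\pm x,\pm1)\mid x\in D\},\qquad E=\operatorname{conv}(D_+\cup D_-).$$

Since $\overline{\operatorname{dom}T}=D_+\cup D_-$, the convex set $\overline{\operatorname{dom}A}$ contains $\overline E$.

Conversely, $F_T\le F_A$ gives $\operatorname{dom}A\subset\pi_1\operatorname{dom}F_T$. The convex set $\operatorname{dom}F_T$ lies in $\{|t|\le1\}$ and meets $\{t=0\}$. Hence its points with $|t|<1$ are dense in it. By (3.1) and (3.2), $\pi_1$ maps these points into $E$. Thus $\overline{\operatorname{dom}A}=\overline E$.

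For $x\in\operatorname{ri}D$, the point $(x,0,0)$ is the midpoint of a point of $\operatorname{ri}D_+$ and a point of $\operatorname{ri}D_-$. It lies in $\operatorname{ri}E$ by [17, Theorem 6.9]. ■

**Proposition 3.1.3** *If $f$ is auto-conjugate, then so is $F_T$.*

*Proof.* By Fact 2.2.1 it suffices to prove $F_T^{*\intercal}\le F_T$. Let $\rho=F_T(\zeta)$ be finite. We consider two cases.

Case 1: $|t|<1$. By (3.1), $r_\varepsilon\ge f(a_\varepsilon)=f^{*\intercal}(a_\varepsilon)$. So (3.2) writes $(\zeta,\rho)$ as a convex combination of two points of $\operatorname{epi}(c+\iota_{\operatorname{gra}T})$. Hence $F_T^{*\intercal}(\zeta)\le\rho$.

Case 2: $|t|=1$. Choose $\zeta_0\in\operatorname{dom}F_T$ with $t$-coordinate $0$. For $0<\lambda<1$, Case 1 and convexity give

$$F_T^{*\intercal}\big((1-\lambda)\zeta+\lambda\zeta_0\big)\le(1-\lambda)\rho+\lambda F_T(\zeta_0).$$

Let $\lambda\downarrow0$ and use lower semicontinuity. ■

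## 3.2 The first main result

**Theorem 3.2.1** *For a function $f$ on $Z_n$, the following are equivalent.*

(i) *$f$ is a BC-function.*

(ii) *$f$ has a dilation.*

(iii) *$f$ has a dilation of codimension $n+1$.*

*If $f$ is auto-conjugate, then $G(F_T)$ is a dilation of codimension $n+1$, and $F_T$ is its only representation.*

*Proof.* (iii)⇒(ii) is clear, and (ii)⇒(i) is Corollary 2.2.8.

(i)⇒(iii): Put $\chi=F_T^{*\intercal}$. Define $\psi(z,0,0,0)=f(z)$, and $\psi=+\infty$ elsewhere. Then $\psi\ge c$, and $\chi\ge c$ because $2\chi\ge F_T+\chi\ge2c$. By Proposition 3.1.1, $\psi\ge F_T$, so $\psi(\zeta)+\chi(\zeta')\ge[\zeta,\zeta']$.

Let $\zeta\in\operatorname{dom}\psi$, $\zeta'\in\operatorname{dom}\chi$, and $\lambda,\mu\ge0$ with $\lambda+\mu=1$. Then

$$c(\lambda\zeta+\mu\zeta')=\lambda^2c(\zeta)+\mu^2c(\zeta')+\lambda\mu[\zeta,\zeta']\le\lambda\psi(\zeta)+\mu\chi(\zeta').$$

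Hence the convex hull of $\min\{\psi,\chi\}$ is bounded below by $c$. Fact 2.2.4 gives a maximal monotone $A$ with $F_A\le\min\{\psi,\chi\}$.

Since $\chi=c$ on $\operatorname{gra}T$, the operator $A$ extends $T$. Thus $F_T\le F_A\le\psi$. As $(F_T)_S=f=\psi_S$, we obtain $(F_A)_S=f$. Proposition 3.1.2 gives (2.3).

If $f$ is auto-conjugate, Proposition 3.1.3 yields

$$F_T\le F_A\le F_A^{*\intercal}\le F_T^{*\intercal}=F_T.$$

The last assertion now follows from Fact 2.2.1. ■

**Corollary 3.2.2** *Every maximal monotone operator $B$ on $\mathbb R^n$ equals $A_S$ for some maximal monotone operator $A$ on $\mathbb R^{2n+1}$ that satisfies (2.3) and has only one representation.*

*Proof.* The function $f=P(F_B,F_B^{*\intercal})$ is auto-conjugate and equals $c$ on $\operatorname{gra}B$ by Fact 2.2.5. So $G(f)=B$ by maximality. Apply Theorem 3.2.1 and Corollary 2.2.8. ■

## 3.3 An example

The most familiar auto-conjugate functions need at most one extra dimension.

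**Example 3.3.1** *Let $\varphi$ be proper, lower semicontinuous and convex on $\mathbb R^n$, and let $R$ be an antisymmetric matrix. Then Ghoussoub's function $f(x,x^*)=\varphi(x)+\varphi^*(x^*-Rx)$ has a dilation of codimension $1$. By [22, Proposition 5.5.1], this covers $P(F_B,F_B^{*\intercal})$ for every monotone matrix $B$.*

*Proof.* Let $p$ be the support function of $D=\{(x^*,t^*)\mid\varphi^*(x^*)+t^*\le0\}$, and put $\Phi(x,t)=p(x,1+t)$. Then $\Phi(x,t)=(1+t)\varphi(x/(1+t))$ for $t>-1$, and $\Phi^*(x^*,t^*)=\iota_D(x^*,t^*)-t^*$.

The operator $\partial p$ has only one representation [2], and so does its translate $\partial\Phi$ [1, Proposition 3.2]. Thus $F_{\partial\Phi}=\Phi\oplus\Phi^*$. For $A(x,t)=\partial\Phi(x,t)+(Rx,0)$ we get

$$F_A\big((x,t),(x^*,t^*)\big)=\Phi(x,t)+\Phi^*(x^*-Rx,t^*).$$

Setting $t=0$ and minimizing over $t^*$ gives $f$. Condition (2.3) holds at $(x,0)$ for $x\in\operatorname{ri}\operatorname{dom}\varphi$. ■

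# Chapter 4. A lower bound for the codimension

## 4.1 The Fenchel–Young kernel

We bound the dimension of a dilation by studying the slacks in (2.1). Reading the size of a lift from a slack matrix is an idea of Yannakakis [21], developed for convex cones in [14]. The quantity we use here is the inertia of a quadratic form.

On $V_n=Z_n\times\mathbb R^2$ define the symmetric bilinear form

$$M\big((z,s,r),(z',s',r')\big)=sr'+s'r-[z,z'].$$

For $z=(x,x^*)$ introduce the coordinates

$$\sigma=\frac{r+s}{\sqrt2}\in\mathbb R,\qquad q=\frac{x-x^*}{\sqrt2}\in\mathbb R^n,\qquad v=\frac{(x+x^*,\,r-s)}{\sqrt2}\in\mathbb R^{n+1}.$$

We write $(\sigma;q;v)$ for the corresponding vector. Then $M=\sigma\sigma'+\langle q,q'\rangle-\langle v,v'\rangle$, so $M$ has signature $(n+1,n+1)$. A vector is *null* if its product with itself is zero.

**Definition 4.1.1** The *Fenchel–Young kernel* of $f$ is the function on $\operatorname{epi}f\times\operatorname{epi}f$ given by

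$$K_f\big((z,r),(z',r')\big)=r+r'-[z,z']=M\big((z,1,r),(z',1,r')\big).$$

**Definition 4.1.2** A symmetric kernel $K\colon I\times I\to\mathbb R$ is *$N$-splittable* if there is a symmetric kernel $L$ with index set $I\times\{1,\dots,2N+2\}$ such that

(i) $L$ has nonnegative entries and zero diagonal;

(ii) every finite principal submatrix of $L$ has at most $N+1$ positive and at most $N+1$ negative eigenvalues;

(iii) $K(i,j)=\sum_{k,l}L((i,k),(j,l))$ for all $i,j\in I$.

This property passes to restrictions of $K$ and to the kernels $\lambda_i\lambda_jK(i,j)$ with $\lambda_i>0$. Padding $L$ with zeros shows that it persists when $N$ increases.

**Lemma 4.1.3** *For finite $I$, the $N$-splittable kernels form a closed set. For arbitrary $I$, a kernel is $N$-splittable if all its finite restrictions are.*

*Proof.* Each entry $L((i,k),(j,l))$ lies in $[0,K(i,j)]$, and conditions (i)–(iii) are closed. The first claim follows by passing to a convergent subsequence.

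For the second, consider the compact product of these intervals. For each finite $J\subset I$, the elements satisfying the conditions over $J$ form a nonempty closed set. These sets have the finite intersection property, so they have a common element. ■

**Proposition 4.1.4** *If an auto-conjugate function $f$ on $Z_n$ has a dilation of codimension $m$, then $K_f$ is $(n+m)$-splittable.*

*Proof.* Let $A$ be the dilation and $N=n+m$. In $V_N$ consider the vector $(0,0,1)$ and the vectors $(a,1,c(a))$ with $a\in\operatorname{gra}A$. They are null. Their mutual products are $1$ or $c(a-a')$, and so are nonnegative.

If $(\zeta,r)\in\operatorname{conv}\operatorname{epi}(c+\iota_{\operatorname{gra}A})$, then $(\zeta,1,r)$ is a nonnegative combination of these vectors. By Carathéodory's theorem, $\dim V_N=2N+2$ terms suffice. The $M$-products of all the terms form a kernel $L$ as in Definition 4.1.2. Taking closures, Fact 2.2.1 and Lemma 4.1.3 show that the Fenchel–Young kernel of $F_A^{*\intercal}$ is $N$-splittable.

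By Lemma 2.2.7 and Corollary 2.2.8, each $((x,x^*),r)\in\operatorname{epi}f$ lifts to a point $(((x,0),(x^*,u)),r)\in\operatorname{epi}F_A^{*\intercal}$. This lifting preserves the kernel. ■

## 4.2 A representation of the identity

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{n+1}$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For $\omega\in\mathbb B$ and $2\le j\le n$ put

$$a_\omega=(1;0;\omega),\qquad b_\omega=(1;-e_1;\omega),\qquad d_1=(1;e_1;0),\qquad d_j=(0;e_j;0).$$

Their products are

$$\begin{gathered}M(a_\omega,a_\eta)=M(a_\omega,b_\eta)=1-\langle\omega,\eta\rangle,\qquad M(b_\omega,b_\eta)=2-\langle\omega,\eta\rangle,\\ M(a_\omega,d_1)=1,\qquad M(d_1,d_1)=2,\qquad M(d_j,d_j)=1\quad(j\ge2),\end{gathered}\tag{4.1}$$

and all the remaining products are zero. Define the closed convex cone

$$C=\big\{(\sigma;q;v)\ \big|\ \|v\|+\max\{q_1,0\}\le\sigma,\ \ -q_1\le\sigma,\ \ q_2,\dots,q_n\ge0\big\}.$$

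**Lemma 4.2.1** *The vectors above generate $C$, and $C=\{\xi\mid M(\xi,\xi')\ge0\ \ \forall\xi'\in C\}$.*

*Proof.* The inequalities defining $C$ say exactly that the products with the listed vectors are nonnegative. By (4.1) these vectors belong to $C$. It remains to show that they generate it.

Let $\xi=(\sigma;q;v)\in C$. After subtracting $\sum_{j\ge2}q_jd_j$, we may assume $q=q_1e_1$. If $q_1\ge0$, then $\xi-q_1d_1$ is a nonnegative multiple of some $a_\omega$. If $q_1<0$, then $\sigma>0$ and $\xi=(\sigma+q_1)a_{v/\sigma}-q_1b_{v/\sigma}$. ■

For $(x,x^*)\in Z_n$ write $\delta=x_1-x_1^*$ and $\delta^+=\max\{\delta,0\}$. Define

$$f_n(x,x^*)=\begin{cases}\max\Big\{\dfrac{\delta^+}{2}+\dfrac{\|x+x^*\|^2}{4-2\delta^+},\ -1-\delta\Big\},&\text{if }\delta\le2\text{ and }x_j\ge x_j^*\text{ for }j\ge2;\\[2mm]+\infty,&\text{otherwise.}\end{cases}\tag{4.2}$$

Here $0/0=0$, and $\alpha/0=+\infty$ for $\alpha>0$. The constraints $x_j\ge x_j^*$ are taken from the half-line example in [22, Example 5.6.3].

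**Proposition 4.2.2** *We have $\operatorname{epi}f_n=\{(z,r)\mid(z,1,r)\in C\}$, and $f_n$ is an auto-conjugate representation for $\operatorname{Id}$.*

*Proof.* For $s=1$, the first inequality defining $C$ is equivalent to

$$\|x+x^*\|^2\le(2-\delta^+)(2r-\delta^+)$$

with both factors nonnegative. The second is $r\ge-1-\delta$. This proves the formula for the epigraph. Hence $f_n$ is proper, lower semicontinuous and convex.

The vectors $(z,s,r)=(0,0,1)$ and $(0,1,0)$ lie in $C$. By Lemma 4.2.1, $s\ge0$ and $r\ge0$ on $C$. The points with $s>0$ are dense in $C$. Therefore

$$r\ge f_n^{*\intercal}(z)\iff M((z,1,r),\xi)\ge0\ \ \forall\xi\in C\iff(z,1,r)\in C\iff r\ge f_n(z).$$

Finally $f_n(x,x)=\|x\|^2$. So the monotone operator $G(f_n)$ extends $\operatorname{Id}$, and hence equals it. ■

## 4.3 The obstruction

The configuration (4.1) forces $2n+1$ negative directions in any splitting. The next proof shows that it forces one more.

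**Proposition 4.3.1** *The restriction of $M$ to $C\times C$ is not $2n$-splittable.*

*Proof.* Suppose that it is, with kernel $L$. Then $L$ defines a symmetric bilinear form on the free vector space over $C\times\{1,\dots,4n+2\}$. Let $W$ be the quotient by its radical. We write the form on $W$ as $X\cdot Y$, and $X^2=X\cdot X$. By Definition 4.1.2(ii), $W$ is finite-dimensional and has no negative definite subspace of dimension $2n+2$.

Call the images of $(\xi,1),\dots,(\xi,4n+2)$ the *atoms* of $\xi$, and let $\tilde\xi$ be their sum. Let $\Lambda$ be the convex cone generated by all atoms. Then:

- every atom is null;
- $X\cdot Y\ge0$ for $X,Y\in\Lambda$;
- $\tilde\xi\cdot\tilde\xi'=M(\xi,\xi')$ for $\xi,\xi'\in C$.

In particular, if $M(\xi,\xi')=0$, then every atom of $\xi$ is orthogonal to every atom of $\xi'$. We reach a contradiction in five steps.

*Step 1: A maximal negative subspace.* Let $U_0$ be the span of the atoms of all the $b_\omega$. For $1\le j\le n$, let $U_j$ be the span of the atoms of $d_j$. By (4.1), $U_0,\dots,U_n$ are mutually orthogonal, and $\tilde a_\omega\perp U_j$ for $j\ge2$.

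Let $\beta\colon\mathbb R^{n+1}\to U_0$ be the linear map that sends each standard basis vector $\omega$ to $\tilde b_\omega-\tilde b_0$. By (4.1),

$$\beta(\omega)\cdot\tilde a_\eta=\beta(\omega)\cdot\tilde b_\eta=\beta(\omega)\cdot\beta(\eta)=-\langle\omega,\eta\rangle\qquad(\omega\in\mathbb R^{n+1},\ \eta\in\mathbb B).\tag{4.3}$$

Since $\tilde d_j^{\,2}>0$, two atoms of $d_j$ have positive product, and their difference has negative square. For any choice of $\nu_j\in U_j$ with $\nu_j^2<0$, the subspace

$$W_-=\operatorname{ran}\beta\oplus\mathbb R\nu_1\oplus\dots\oplus\mathbb R\nu_n$$

is negative definite of dimension $2n+1$. Since $W$ is nondegenerate, $W_-^\perp$ is positive definite.

*Step 2: The atoms of $d_1$ lie on two rays.* Normalize $\nu_1^2=-1$. A nonzero atom of $d_1$ has the form $X+\alpha\nu_1$, where $X\in W_-^\perp$ and $X^2=\alpha^2>0$. Two such atoms satisfy $X\cdot X'\ge\alpha\alpha'$. If $\alpha\alpha'>0$, the equality case of Cauchy–Schwarz shows that they are positive multiples of each other.

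Grouping the atoms by the sign of $\alpha$, we obtain

$$\tilde d_1=Y_++Y_-,\qquad Y_\pm\in\Lambda\cap U_1,\qquad Y_\pm^2=0,\qquad Y_+\cdot Y_-=1.$$

From now on take $\nu_1=Y_+-Y_-$ in the definition of $W_-$. Then $\nu_1^2=-2$ and $\nu_1\perp\tilde d_1$. This gives an orthogonal decomposition

$$W=W_-\oplus\mathbb R\tilde d_1\oplus\mathbb R\tilde b_0\oplus Q,\tag{4.4}$$

where $\tilde d_1^{\,2}=\tilde b_0^{\,2}=2$ and $Q$ is positive definite.

*Step 3: The vectors $\tilde a_\omega$ and $\tilde b_\omega$.* By (4.1) and (4.3), the vector $\tilde b_\omega-\tilde b_0-\beta(\omega)$ lies in $Q$ and is null. Hence

$$\tilde b_\omega=\tilde b_0+\beta(\omega).\tag{4.5}$$

Expanding $\tilde a_\omega$ along (4.4) gives

$$\tilde a_\omega=\tfrac12\tilde b_0+\beta(\omega)+\tfrac12\tilde d_1+\tfrac12u_\omega\nu_1+\kappa_\omega,\qquad u_\omega\in\mathbb R,\quad\kappa_\omega\in Q.$$

Since $0\le\tilde a_\omega\cdot Y_\pm=\frac12(1\mp u_\omega)$, we have $|u_\omega|\le1$. The identity $\tilde a_\omega\cdot\tilde a_\eta=1-\langle\omega,\eta\rangle$ becomes

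$$\kappa_\omega\cdot\kappa_\eta=\tfrac12u_\omega u_\eta.$$

Thus $\kappa_\omega^2\le\frac12$, and the vectors $\kappa_\omega$ span a subspace of $Q$ of dimension at most one.

*Step 4: The atoms of the $b_\eta$.* Let $Y$ be a nonzero atom of some $b_\eta$. It is orthogonal to $U_1,\dots,U_n$, so

$$Y=\alpha\tilde b_0+\beta(\omega)+\tau,\qquad\tau\in Q,\qquad(\alpha\tilde b_0+\tau)^2=\|\omega\|^2>0.$$

Rescale $Y$ by a positive factor so that $\|\omega\|=1$. Then

$$0\le Y\cdot\tilde a_\omega=(\alpha\tilde b_0+\tau)\cdot(\tfrac12\tilde b_0+\kappa_\omega)-1.$$

The two factors belong to the Euclidean space $\mathbb R\tilde b_0\oplus Q$. The first has norm $1$ and the second has norm at most $1$. Hence they are equal, which means that $\alpha=\frac12$, $\tau=\kappa_\omega$ and $\tau^2=\frac12$.

Such atoms exist because $\tilde b_0\ne0$. So the $\kappa_\omega$ span a line. Let $\pm\tau_0$ be the two vectors on this line with square $\frac12$, and put

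$$\Omega_\pm=\big\{\omega\ \big|\ \|\omega\|=1,\ \ \tfrac12\tilde b_0+\beta(\omega)\pm\tau_0\in\Lambda\big\}.$$

We have shown that every nonzero atom of every $b_\eta$ is a positive multiple of $\frac12\tilde b_0+\beta(\omega)\pm\tau_0$, for one of the two signs and some $\omega\in\Omega_\pm$.

*Step 5: The contradiction.* Let $\eta\in\mathbb B$ and write $\tilde b_\eta$ as the sum of its nonzero atoms:

$$\tilde b_\eta=\sum_i\lambda_i\big(\tfrac12\tilde b_0+\beta(\omega_i)+\varepsilon_i\tau_0\big),\qquad\lambda_i>0,\quad\omega_i\in\Omega_{\varepsilon_i}.$$

Comparison with (4.5) gives $\sum\lambda_i=2$, $\sum\varepsilon_i\lambda_i=0$ and $\sum\lambda_i\omega_i=\eta$. Each sign therefore carries total weight $1$, and

$$\mathbb B\subset\operatorname{conv}\Omega_++\operatorname{conv}\Omega_-.\tag{4.6}$$

In particular, both $\Omega_+$ and $\Omega_-$ are nonempty.

Now let $\omega_\pm\in\Omega_\pm$. Then $\tilde b_0+\beta(\omega_++\omega_-)\in\Lambda$. Its product with $\tilde a_\eta$ is $1-\langle\omega_++\omega_-,\eta\rangle$, which must be nonnegative for all $\eta\in\mathbb B$. Hence $\|\omega_++\omega_-\|\le1$, that is,

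$$\langle\omega_+,\omega_-\rangle\le-\tfrac12.\tag{4.7}$$

Finally take $\eta\in\Omega_+$. By (4.6), $\eta=\mu_++\mu_-$ with $\mu_\pm\in\operatorname{conv}\Omega_\pm$. By (4.7),

$$1=\langle\eta,\mu_+\rangle+\langle\eta,\mu_-\rangle\le1-\tfrac12,$$

which is impossible. ■

**Corollary 4.3.2** *There are finitely many points $(z_i,r_i)\in\operatorname{epi}f_n$ with $r_i>0$ such that the matrix $(r_i+r_j-[z_i,z_j])_{i,j}$ is not $2n$-splittable.*

*Proof.* By Proposition 4.3.1 and Lemma 4.1.3, some finite family in $C$ has a matrix of $M$-products that is not $2n$-splittable. By Lemma 4.1.3 this remains true after adding a small positive multiple of $(z,s,r)=(0,1,1)\in C$ to each member. Each member then has $s>0$ and $r>0$. Divide it by $s$. ■

## 4.4 The second main result

Let $\mathcal A_n$ be the set of auto-conjugate functions on $Z_n$. We give it the metrizable topology of epi-convergence, that is, Painlevé–Kuratowski convergence of epigraphs [18, Chapter 7].

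**Theorem 4.4.1** *For every $n\ge1$ there is an open dense set $\mathcal U_n\subset\mathcal A_n$ with the following properties.*

(i) *For each $f\in\mathcal U_n$, the least codimension of a dilation of $f$ is exactly $n+1$.*

(ii) *$\mathcal U_n$ contains the representation $f_n$ of $\operatorname{Id}$ given by (4.2).*

(iii) *$\mathcal U_n$ contains a finite, strongly convex representation of $\operatorname{Id}$ with Lipschitz gradient.*

*Proof.* Let $\mathcal U_n$ consist of those $f\in\mathcal A_n$ for which $K_f$ is not $2n$-splittable. Fix the points $(z_i,r_i)$ of Corollary 4.3.2.

(i): Combine Proposition 4.1.4 and Theorem 3.2.1.

(ii): Combine Proposition 4.2.2 and Corollary 4.3.2.

(iii): The operation $s_\lambda$ commutes with exchanging $x$ and $x^*$. So $s_\lambda f_n$ is auto-conjugate by Fact 2.2.6, and it has the stated regularity. For $z=(x,x)$, the choice $w=z/(1+\lambda)$ gives

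$$s_\lambda f_n(z)\le(1-\lambda^2)\frac{\|x\|^2}{1+\lambda}+\lambda\|x\|^2=c(z).$$

Hence $s_\lambda f_n$ represents $\operatorname{Id}$. The points $(z_i,\max\{r_i,s_\lambda f_n(z_i)\})$ lie in its epigraph and tend to $(z_i,r_i)$ as $\lambda\downarrow0$. By Lemma 4.1.3, $s_\lambda f_n\in\mathcal U_n$ for small $\lambda$.

*Openness.* Let $g_l\to f$ in $\mathcal A_n$ with $f\in\mathcal U_n$. By Lemma 4.1.3, the restriction of $K_f$ to some finite set is not $2n$-splittable. The points of that set are limits of points of $\operatorname{epi}g_l$. By the same lemma, $g_l\in\mathcal U_n$ for large $l$.

*Density.* Let $f\in\mathcal A_n$, and let $(w_j,\rho_j)_{j\ge1}$ be dense in $\operatorname{epi}f$. Fix $l$. Since every $r_i$ is positive, there is $\lambda>0$ with

$$\lambda^2r_i+\rho_j-\lambda[z_i,w_j]\ge0\qquad\text{for all }i\text{ and all }j\le l.$$

Let $E_l$ consist of the points $(\lambda z_i,\lambda^2r_i)$ and the points $(w_j,\rho_j)$ with $j\le l$. By (2.1) and the choice of $\lambda$, any two points $(z,r),(z',r')$ of $E_l$ satisfy $r+r'\ge[z,z']$.

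This inequality extends to $\operatorname{conv}E_l+(\{0\}\times\mathbb R_+)$, which is the epigraph of a proper polyhedral function $h$. Thus $h^{*\intercal}\le h$. By Fact 2.2.5, $g_l=P(h,h^{*\intercal})$ is auto-conjugate and $g_l\le h$. So $E_l\subset\operatorname{epi}g_l$. Then $K_{g_l}$ contains $\lambda^2$ times the matrix of Corollary 4.3.2, and hence $g_l\in\mathcal U_n$.

Each $(w_j,\rho_j)$ belongs to $\operatorname{epi}g_l$ for all $l\ge j$. So $\operatorname{epi}f$ is contained in the lower limit of these epigraphs. Conversely, let $(z,r)$ be in their upper limit. Applying (2.1) to $g_l$ and passing to the limit gives $r+\rho_j\ge[z,w_j]$ for every $j$. Therefore $r\ge f^{*\intercal}(z)=f(z)$. This proves that $g_l\to f$. ■

**Remark 4.4.2** For operators with only one representation, the lower bound does not need (2.3). Indeed, suppose $F_A=F_A^{*\intercal}$ and $(F_A)_S=f$. Every $(z,r)$ with $r>f(z)$ lifts to $\operatorname{epi}F_A^{*\intercal}$. By Lemma 4.1.3, this suffices for the proof of Proposition 4.1.4.

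# Chapter 5. Representations of the sum

We return to (1.1) and (1.2). The sum $A+N_S$ can be held fixed while the right side of either formula runs through all auto-conjugate representations of its compression.

**Corollary 5.0.1** *Let $B$ be maximal monotone on $\mathbb R^n$, let $f$ be an auto-conjugate representation for $B$, and let $S=\mathbb R^n\times\{0\}\subset\mathbb R^{2n+1}$. There is a maximal monotone $A$ satisfying (2.3) such that $A+N_S=B\times N_{\{0\}}$ and*

$$(g\Box_2h)\big((x,y),(x^*,y^*)\big)=f(x,x^*)+\iota_{\{0\}}(y)$$

*for all representations $g$ of $A$ and $h$ of $N_S$. For $B=\operatorname{Id}$ and $f=f_n$, no space of dimension less than $2n+1$ has this property.*

*Proof.* The only representation of $N_S$ is $F_{N_S}$. Apply Theorem 3.2.1, Corollary 2.2.8 and (2.2). The last statement follows from Theorem 4.4.1 by taking $g=F_A$. ■

**Example 5.0.2** Take $n=1$ and

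$$f_\pm(x,x^*)=\tfrac14(x+x^*)^2+\iota_{\mathbb R_+}\big(\pm(x-x^*)\big).$$

These are the auto-conjugate representation of $\operatorname{Id}$ from [22, Example 5.6.3] and its transpose. Corollary 5.0.1 gives operators $A_\pm$ on $\mathbb R^3$ with

$$A_++N_S=A_-+N_S=\operatorname{Id}\times N_{\{0\}}.$$

Both $N_S$ and this sum have linear graphs. Whatever representations are chosen for the summands, the two partial inf-convolutions have different closed domains. So no assignment of representations to operators can satisfy the sum formula for both pairs.

# Chapter 6. Future work

Three questions remain open here.

- Theorem 4.4.1 concerns a prescribed representation. If only the operator is prescribed, as in Corollary 3.2.2, the optimal dimension may be smaller than $2n+1$.
- Example 3.3.1 gives a class of auto-conjugate functions with dilations of codimension one. A description of all such functions is missing.
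- We do not know whether Proposition 4.1.4 has a converse. A converse would express the least codimension in terms of the Fenchel–Young kernel.
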